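\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{\LARGE \bf Caching without Concentration: A Short Proof that LFU Has Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of a caching algorithm counts the hits that it loses while learning which files are popular. Bura, Rengarajan, Kalathil, Shakkottai and Chamberland-Tremblay showed that, under independent requests, the Least Frequently Used (LFU) algorithm has expected regret below $\min(16/\Delta^2,\,4C(L-C)/\Delta)$. Here $C$ is the cache size, $L$ is the library size, and $\Delta$ is the popularity gap at rank $C$. They obtain the two terms by separate arguments, from the Dvoretzky--Kiefer--Wolfowitz and Hoeffding inequalities. We give a single short argument that uses only means and variances and relies on no outside result. It yields the bound $4/\Delta$, which implies both terms and is tight for LFU up to a constant factor. We then apply the same argument to the LFU-Lite algorithm and to caching with partial observation.
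\end{abstract}

\section{Introduction}

A cache is useful to the extent that it holds the files that clients are about to request. When requests are independent draws from a fixed distribution, the best choice is to hold the most popular files. The popularities are usually unknown, and the Least Frequently Used (LFU) algorithm replaces them with the frequencies observed so far. The number of hits lost through this substitution is the \emph{regret} of the algorithm.

Bura et al.\ \cite[Theorem~1]{bura} proved that the expected regret of LFU stays bounded as the number $T$ of requests grows. For a cache of size $C$ and a library of size $L$, their result is
\begin{equation}\label{eq:bura}
\E[R(T)]<\min\left(\frac{16}{\Delta^2},\,\frac{4C(L-C)}{\Delta}\right),
\end{equation}
where $\Delta$ (their $\Delta_{\min}$) is the difference between the $C$th and $(C+1)$st largest popularities.

The two terms have different proofs. The first is free of $L$, and is obtained by controlling all the empirical frequencies at once. The tool is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{dkw} with the sharp constant of Massart \cite{massart}, a substantial theorem in its own right. The second has the better dependence on $\Delta$, and is obtained from Hoeffding's inequality \cite{hoeffding} and a union bound over $C(L-C)$ pairs of files. Can one elementary argument do both jobs?

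\subsection*{Main Results}

We show that it can, and that it gives more: $\E[R(T)]<4/\Delta$ (Theorem~\ref{thm:lfu}). The proof never estimates the probability that the cache is wrong. Instead, it charges the regret in each time slot to individual files, with each file paying twice the amount by which its estimation error exceeds $\Delta/4$. Over all time, a file of popularity $\mu_i$ pays at most $4\mu_i/\Delta$ in expectation, by a random walk lemma whose proof consists of one symmetry and one squaring. The popularities sum to one, and so the library size never appears. No tail inequality or union bound is needed.

The whole proof is in Section~\ref{sec:lfu}. The later sections are applications, in which we reuse the lemma for the other two constant regret algorithms of \cite{bura}, namely LFU-Lite and CB-SI.

\subsection*{Related Work}

The closest work is \cite{bura}, which contains the only earlier proof of \eqref{eq:bura} that we know. Faizal et al.\ \cite{faizal} quote \eqref{eq:bura} from there, and prove constant regret for Follow the Perturbed Leader with bounds that depend on $L$. Kumar et al.\ \cite{kumar} also analyze LFU under independent requests, but their metric is the competitive ratio against the offline optimum.

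Our ingredients are known. Lemma~\ref{lem:walk} combines the formula of Kac \cite{kac} for the expected maximum of a random walk (see also Spitzer \cite{spitzer}) with the bound of Kingman \cite{kingman} on the mean wait in a single server queue. We prove it in full, using the symmetry argument usually credited to Dyson and a finite time form of Kingman's second moment argument. Matching wrongly chosen items with omitted ones is familiar from matroid bandits \cite{kveton}. Doubling an error bound in order to subtract the gap is the ``reverse amortization'' of Wang and Chen \cite{wang}. Our contribution is the observation that these two steps reduce the regret of LFU to exactly the series in Kac's formula.

\section{System Model}

We use the model of \cite{bura}. The library is $\cL=\{1,\ldots,L\}$, and the cache holds $C$ files, where $1\le C<L$. The requests $x(1),x(2),\ldots$ are independent, with $\mathbb{P}(x(t)=i)=\mu_i$. The files are labeled so that $\mu_1\ge\cdots\ge\mu_L$, and we assume that $\Delta=\mu_C-\mu_{C+1}>0$. The optimal cache is then $\cC=\{1,\ldots,C\}$. We write $y^+=\max(y,0)$.

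An algorithm chooses a set $C(t)$ of $C$ files before $x(t)$ arrives. Its regret is
\[
R(T)=\sum_{t=1}^T\big(\one\{x(t)\in\cC\}-\one\{x(t)\in C(t)\}\big).
\]
Since $x(t)$ is independent of $C(t)$,
\begin{equation}\label{eq:r}
\E[R(T)]=\sum_{t=1}^T\E[r(t)],\quad
r(t)=\sum_{j\in\cC}\mu_j-\sum_{k\in C(t)}\mu_k,
\end{equation}
and $0\le r(t)\le1$. Under \emph{full observation} the algorithm sees every request. Under \emph{partial observation} it sees $x(t)$ only when $x(t)\in C(t)$.

\section{Caching with Full Observation}

\subsection{LFU Algorithm}\label{sec:lfu}

Let $\hat\mu_i(t)$ be the fraction of the first $t$ requests that are for file $i$. LFU takes $C(t+1)$ to consist of $C$ files with the largest values of $\hat\mu_i(t)$. The initial cache $C(1)$ and the rule for breaking ties are arbitrary.

\begin{thm}\label{thm:lfu}
For every $T$, the LFU algorithm satisfies
\[
\E[R(T)]<\frac{4}{\Delta}\le\min\left(\frac{16}{\Delta^2},\,\frac{4C(L-C)}{\Delta}\right).
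\]
\end{thm}

\begin{remark}
The constant $4$ cannot be replaced by anything below $1/2$. Take $L=2$ and $C=1$, and break ties (including the initial one) with a fair coin. The lead of file $1$ over file $2$ is a simple random walk, whose expected number of visits to $-m$ is $(\mu_2/\mu_1)^m/\Delta$ for $m\ge0$. A visit costs $\Delta/2$ if $m=0$ and $\Delta$ otherwise, so $\E[R(T)]\to 1/2+\mu_2/\Delta=1/(2\Delta)$.
\end{remark}

The proof rests on one fact about sample means.

\begin{lem}\label{lem:walk}
Let $X_1,X_2,\ldots$ be i.i.d.\ with mean $0$ and variance $\sigma^2<\infty$, and let $\bar X_n=(X_1+\cdots+X_n)/n$. For every $a>0$,
\[
\sum_{n=1}^\infty\E[(\bar X_n-a)^+]\le\frac{\sigma^2}{2a}.
\]
\end{lem}

\begin{proof}
Let $M_n=\max_{0\le m\le n}\sum_{s=1}^m(X_s-a)$, so that $0=M_0\le M_1\le\cdots$. Fix $n\ge1$, and let $M'$ be defined like $M_{n-1}$, but from $X_2,\ldots,X_n$. Then
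\begin{equation}\label{eq:rec}
M_n=(X_1-a+M')^+.
\end{equation}
If $\bar X_n\le a$, then $M_n=M_{n-1}$. If $\bar X_n>a$, then $M_n>0$, and the positive part in \eqref{eq:rec} can be dropped. Hence
\[
M_n-M_{n-1}=(X_1-a+M'-M_{n-1})\,\one\{\bar X_n>a\}.
\]
Cyclic shifts of $X_1,\ldots,X_n$ preserve both their joint law and $\bar X_n$. So, in expectation, $M'$ cancels $M_{n-1}$ on the right, and $X_1$ may be replaced by $\bar X_n$. This gives
\[
\E[M_n]-\E[M_{n-1}]=\E[(\bar X_n-a)^+],
\]
and the $n$th partial sum of the series is therefore $\E[M_n]$.

By \eqref{eq:rec}, either $M_n=0$ or $M_n+a=X_1+M'$. In both cases $M_n^2+2aM_n\le(X_1+M')^2$. Since $X_1$ has mean $0$ and is independent of $M'$,
\[
\E[M_n^2]+2a\,\E[M_n]\le\sigma^2+\E[M_{n-1}^2]\le\sigma^2+\E[M_n^2].
\]
All terms are finite, so $\E[M_n]\le\sigma^2/(2a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lfu}]
Measure the error of each estimate in the direction that does harm:
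\[
e_i(t)=\begin{cases}\mu_i-\hat\mu_i(t),& i\in\cC,\\ \hat\mu_i(t)-\mu_i,& i\notin\cC.\end{cases}
\]
Fix $t\ge1$, and match the files $j\in\cC\setminus C(t+1)$ one to one with the files $k\in C(t+1)\setminus\cC$. Each matched pair has $\hat\mu_k(t)\ge\hat\mu_j(t)$, so $\Delta\le\mu_j-\mu_k\le e_j(t)+e_k(t)$. Consequently,
\begin{align}
\mu_j-\mu_k&\le2(\mu_j-\mu_k)-\Delta\nonumber\\
&\le2\big(e_j(t)-\tfrac\Delta4\big)^++2\big(e_k(t)-\tfrac\Delta4\big)^+.\label{eq:pair}
\end{align}
The pairs are disjoint, and summing over them gives
\[
r(t+1)\le2\sum_{i\in\cL}\big(e_i(t)-\tfrac\Delta4\big)^+.
\]
For each $i$, the error $e_i(t)$ is the running average of i.i.d.\ variables with mean $0$ and variance $\mu_i-\mu_i^2$. Lemma~\ref{lem:walk} with $a=\Delta/4$ yields
\begin{equation}\label{eq:file}
\sum_{t=1}^\infty\E\big[\big(e_i(t)-\tfrac\Delta4\big)^+\big]\le\frac{2(\mu_i-\mu_i^2)}{\Delta}.
\end{equation}
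For the first slot, we use $\mu_j\ge\Delta$ for $j\in\cC$ to get
\begin{equation}\label{eq:first}
r(1)\le\sum_{j\in\cC}\mu_j\le\frac1\Delta\sum_{i\in\cL}\mu_i^2.
\end{equation}
Substituting in \eqref{eq:r},
\[
\E[R(T)]\le\frac1\Delta\sum_{i\in\cL}\big(4\mu_i-3\mu_i^2\big)<\frac4\Delta.
\]
The second inequality of the theorem holds because $\Delta\le1$ and $C(L-C)\ge1$.
\end{proof}

\subsection{LFU-Lite Algorithm}

Since the proof treats files separately, it allows their counters to start at different times, as they do in LFU-Lite \cite{bura}. After each request, this algorithm selects the $C$ most frequent files among the last $w$ requests and admits them permanently to a counter bank. We assume that ties within a window are broken by a fixed rule or uniformly at random. Let $t_i\le\infty$ be the admission time of file $i$. Its estimate $\hat\mu_i(t)$ is its frequency among $x(t_i+1),\ldots,x(t)$, with $\hat\mu_i(t_i)=0$. The cache $C(t+1)$ consists of $C$ files in the bank with the largest estimates.

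\begin{prop}\label{prop:lite}
Suppose that each $j\in\cC$ is selected from a window of $w$ requests with probability at least $p>0$. Then LFU-Lite satisfies
\[
\E[R(T)]<\frac wp+\frac4\Delta.
\]
\end{prop}

\begin{proof}
Match files as before. If $t\le t_j$, bound the cost of the pair $(j,k)$ by $\mu_j$. Otherwise both files are in the bank and \eqref{eq:pair} holds, with its last term equal to zero if $t=t_k$. Thus, for all $t\ge0$,
\[
r(t+1)\le\sum_{j\in\cC}\mu_j\one\{t\le t_j\}+2\sum_{i:\,t_i<t}\big(e_i(t)-\tfrac\Delta4\big)^+.
\]
Each $t_i$ is a stopping time. Given that it is finite, the later requests are i.i.d.\ with law $\mu$, so \eqref{eq:file} holds for the sum over $t>t_i$. The windows ending at $w,2w,\ldots$ are independent, so $\E[t_j]\le w/p$ for $j\in\cC$. Therefore
\[
\E[R(T)]\le\Big(\frac wp+1\Big)\sum_{j\in\cC}\mu_j+\frac4\Delta\sum_{i\in\cL}(\mu_i-\mu_i^2),
\]
and \eqref{eq:first} completes the proof.
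\end{proof}

\begin{remark}
The bound in \cite[Theorem~4]{bura} is $C(L-C)$ times $w/p_{\min}+4/\Delta$. There $p_{\min}$ is a binomial tail probability, which the proof uses in the role of our $p$. We work with the selection probabilities themselves, and make no claim about that binomial expression.
\end{remark}

\section{Caching with Partial Observation}

Under partial observation, file $i$ yields the sample $\one\{x(t)=i\}$ only in the slots in which it is cached. Let $\hat\mu_i$ be the mean of its samples so far, or $1/L$ if it has none. The Caching Bandit with Structural Information (CB-SI) algorithm of \cite{bura}, which builds on \cite{bpr}, knows $\mu_C$ and $\Delta$. At the start of slot $t$ it forms the set
\[
A(t)=\{i\in\cL:\hat\mu_i\ge\mu_C-\Delta/2\}.
\]
If $|A(t)|\ge C$, it caches $C$ files of $A(t)$ with the largest estimates. Otherwise it caches all of $A(t)$, and fills the remaining places at random from $\cL\setminus A(t)$ with weights $(\mu_C-\hat\mu_i)^{-2}$.

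We adopt two conventions. First, the random files are drawn successively without replacement. Second, a miss gives every cached file the sample $0$. The pseudocode in \cite{bura} updates the counters only on hits, but the analysis there treats $\hat\mu_i$ as an average of samples with mean $\mu_i$, which requires that misses be counted.

\begin{prop}\label{prop:si}
With these conventions, CB-SI satisfies
\[
\E[R(T)]\le\frac{54(L-C)}{\Delta^4}.
\]
\end{prop}

\begin{proof}
Call a file \emph{misjudged} in slot $t$ if it belongs to exactly one of $A(t)$ and $\cC$. Let $N_i$ be the number of slots in which file $i$ is both misjudged and cached. A misjudged file with at least one sample has error $e_i\ge\Delta/2$, and hence $(4/\Delta)(e_i-\Delta/4)^+\ge1$. Since $C(t)$ is chosen before $x(t)$ is drawn, the successive samples of file $i$ are i.i.d.\ Bernoulli$(\mu_i)$; we extend the sequence independently if it terminates. Each slot counted by $N_i$ begins with a different number of samples, so \eqref{eq:file} gives
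\[
\E[N_i]\le1+8\mu_i/\Delta^2.
\]

Consider a slot with $C(t)\ne\cC$. Either the cache contains a file of $A(t)\setminus\cC$, or $A(t)\subsetneq\cC$. There are at most $\sum_{k\notin\cC}N_k$ slots of the first kind. Next, all the sampling weights lie in $[1,4/\Delta^2]$. Hence, given any past for which $A(t)\subsetneq\cC$, the first draw caches a misjudged file of $\cC$ with probability at least
\[
\frac{1}{1+4(L-C)/\Delta^2}\ge q:=\frac{\Delta^2}{5(L-C)}.
\]
It follows that $q\sum_t\mathbb{P}(A(t)\subsetneq\cC)\le\sum_{j\in\cC}\E[N_j]$. Using $r(t)\le1$ and $C\Delta\le1$, we obtain
\begin{align*}
\E[R(T)]&\le L-C+\frac8{\Delta^2}+\frac1q\Big(C+\frac8{\Delta^2}\Big)\\
&\le\frac{9(L-C)}{\Delta^2}+\frac{45(L-C)}{\Delta^4}\le\frac{54(L-C)}{\Delta^4}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
The bound stated in \cite[Theorem~7]{bura} is at least $128e^{-1/8}C(L-C)/\Delta^4$, which exceeds that of Proposition~\ref{prop:si}.
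\end{remark}

\section{Conclusion}

We gave a self-contained proof that the expected regret of LFU is less than $4/\Delta$, which contains both halves of the theorem of Bura et al. The proof charges regret to the estimation errors of individual files, and bounds the total charge to each file through the variance of a single request. The same accounting gave short proofs of constant regret for LFU-Lite and CB-SI. The best constant for LFU lies between $1/2$ and $4$, and we have not determined it.

\end{document}
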